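\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcons}{\Pi_{\mathrm{cons}}}

\title{Autoregressive Learning in Joint KL:\\ A Short Proof of the Oracle Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page, self-contained proof of the oracle bound of Xu, Yuan and Zhan for misspecified autoregressive learning in joint Kullback--Leibler (KL) divergence. One calculation covers empirical risk minimization and the Bayesian posterior, over both decomposable and fully shared classes. It uses a tangent-line inequality, Jensen's inequality and Markov's inequality. The approximation factor is exactly $1+\varepsilon$, the constants are explicit, and the logarithm of the horizon $H$ disappears. The printed decomposable bound needs a correction when the log-ratio bound $G$ tends to zero: its factor $HG+1$ should be $H(G+1)$, as in the original proof. A short lower bound shows that a correction is unavoidable.
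\end{abstract}

\section{Introduction}

An autoregressive policy $\pi=(\pi_1,\ldots,\pi_H)$ generates a sequence one token at a time, and so defines a joint law
\[
P^\pi(u_{1:H})=\prod_{h=1}^H\pi_h(u_h\mid u_{<h}).
\]
Given $n$ sequences from an unknown policy $\pi^\star$, log-loss training seeks a member of a class $\Pi$ that makes $\KL(P^{\pi^\star}\|P^\pi)$ small. The class need not contain $\pi^\star$.

For Hellinger evaluation, \citet{foster2024behavior} obtain realizable guarantees with no explicit dependence on $H$, while \citet{rohatgi2025computational} show that next-token prediction can multiply the misspecification error by $H$. The main upper bound of \citet[Theorem~3.1]{xu2026} says that joint KL avoids this amplification. For a product class $\Pi=\Pi_0^H$ with per-token log-ratios at most $G$, it states that empirical risk minimization (ERM) and the Bayesian posterior satisfy, with probability $1-\delta$,
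\begin{equation}\label{eq:source}
\KL(P^{\pi^\star}\|P^{\hat\pi})\lesssim
(1+\varepsilon)\min_{\pi\in\Pi}\KL(P^{\pi^\star}\|P^\pi)
+\frac{(1+\varepsilon)^2}{\varepsilon}\,\frac{(HG+1)\log(H|\Pi_0|/\delta)}{n}.
\end{equation}
Here $\lesssim$ hides an absolute constant. For a fully shared class, the logarithm is $\log(|\Pi_0|/\delta)$.

Their proof conditions on the observed prefixes, treats the two learners separately, and then transfers the result to unseen prefixes. We instead bound the \emph{expected weight} that the learner puts on each fixed hypothesis. For both learners this weight is at most a small power of a likelihood ratio, whose expectation factorizes over the sample. Table~\ref{tab:summary} compares the two arguments.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
& \textbf{\citet{xu2026}} & \textbf{This paper}\\
\midrule
ERM & variance lemma, Bernstein's inequality & one tangent line\\
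Bayesian posterior & separate mixability argument & same calculation as ERM\\
Random prefixes & Freedman's inequality, twice & no step needed\\
Combining the steps & union bound, costing $\log H$ & Jensen's inequality, no $\log H$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs}
\label{tab:summary}
\end{table}

\subsection{Main Results and Takeaways}

\begin{itemize}
\item \textbf{One proof for both learners and both classes.}
Theorem~\ref{thm:upper} gives the oracle bound for all $n$, $H$, $G$, $\varepsilon$ and $\delta$. Its whole proof is in Appendices~\ref{app:one}--\ref{app:three}. It yields the fully shared bound for every $G$, and \eqref{eq:source} without the $\log H$ whenever $G\gtrsim1$.

\item \textbf{A necessary correction for small $G$.}
For arbitrary $G$ we prove \eqref{eq:source} with $H\log|\Pi_0|$ added to the last numerator. Theorem~\ref{thm:lower} shows that the inequality is false without this term.
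\end{itemize}

\section{Problem Setting}

We observe independent trajectories $S_1,\ldots,S_n\sim P^{\pi^\star}$ and write $s_h=u_{<h}$ for a prefix. Conditionals are densities with respect to a fixed $\sigma$-finite measure on the tokens. As in \citet{xu2026}, the density ratio is bounded on one side only.

\begin{assumption}[Bounded log-ratio]\label{ass}
There is $G>0$ such that $\pi_h^\star(u\mid s)\le e^G\pi_h(u\mid s)$ for all $\pi\in\Pi$, $h\in[H]$, prefixes $s$ and tokens $u$.
\end{assumption}

Let $\Pi_0$ be a finite set of conditionals.

\medskip\noindent\textbf{Decomposable policy classes.}
These are the products $\Pi=\Pi_1\times\cdots\times\Pi_H$ with $\Pi_h\subseteq\Pi_0$. The main example is $\Pi_0^H$.

\medskip\noindent\textbf{Fully shared policy classes.}
Here one conditional is used at every step: $\Pi=\Pcons=\{(\pi_0,\ldots,\pi_0):\pi_0\in\Pi_0\}$.

\section{Upper Bounds in Joint KL}

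\noindent\textbf{The two learners.}
Each learner chooses a probability vector $q$ on $\Pi$ and predicts with
\begin{equation}\label{eq:learner}
\hat\pi_h(\cdot\mid s)=\sum_{\pi\in\Pi}q(\pi)\,\pi_h(\cdot\mid s).
\end{equation}
For ERM, $q$ is the point mass at any maximizer of $\prod_iP^\pi(S_i)$. For the Bayesian posterior, $q(\pi)\propto\prod_iP^\pi(S_i)$. The prior is uniform, as in the original proof; other priors are treated in Appendix~\ref{app:ext}. On a decomposable class the posterior factorizes over $h$, so \eqref{eq:learner} is the per-step posterior predictor of \citet{xu2026}.

\begin{theorem}[Oracle bound for ERM and the Bayesian posterior]\label{thm:upper}
Let $\Pi$ be finite and satisfy Assumption~\ref{ass}, and let $\varepsilon>0$ and $\delta\in(0,1)$. For either learner, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\KL(P^{\pi^\star}\|P^{\hat\pi})\le
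\underbrace{(1+\varepsilon)\min_{\pi\in\Pi}\KL(P^{\pi^\star}\|P^\pi)}_{\textup{approximation error}}
+\underbrace{\frac{8(1+\varepsilon)}{\varepsilon}\,\frac{\Gamma}{n}}_{\textup{estimation error}},
\end{equation}
where $\Gamma$ is any of the following that applies:
\begin{enumerate}
\item[\textup{(a)}] $\Gamma=(HG+1)\log(|\Pi|/\delta)$ for every class, including $\Pcons$, where $|\Pi|=|\Pi_0|$;
\item[\textup{(b)}] $\Gamma=H(G+1)\log(|\Pi_0|/\delta)$ for a decomposable class;
\item[\textup{(c)}] $\Gamma=4(HG+1)\log(|\Pi_0|/\delta)+4H\log|\Pi_0|$ for a decomposable class.
\end{enumerate}
\end{theorem}

\noindent\textbf{Relation to the original statement.}
Part (a) contains the fully shared bound. Part (b) implies \eqref{eq:source} for $G\gtrsim1$. Its factor $H(G+1)$ is the one in Lemma~2 of \citet{xu2026}, which turns into $HG+1$ only when their lemmas are combined. Part (c) implies \eqref{eq:source} under the weaker condition
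\begin{equation}\label{eq:range}
H\log|\Pi_0|\lesssim(HG+1)\log(H|\Pi_0|/\delta).
\end{equation}
Section~\ref{sec:lower} shows that for $\delta<1/7$ this condition is also necessary for \eqref{eq:source}.

One could also read the Bayesian learner for $\Pcons$ as keeping a separate posterior on $\Pi_0$ at each step. That is the learner for $\Pi_0^H$. It obeys (b) and (c), and these remain true with the minimum restricted to $\Pcons$.

Part (a) also covers dependent classes. Hence the $H^2G^2$ lower bound in Corollary~1 of \citet{xu2026} cannot hold under Assumption~\ref{ass} for large $HG$; the Fano step in its proof requires $HG=O(1)$.

\medskip\noindent\textbf{Comparison with other proofs.}
The shortest route we know from standard tools treats a trajectory, or a prefix--token pair, as one observation and follows the usual model-selection argument. See \citet{mitchell2008} and, for a recent KL version, \citet[proof of Proposition~5.2]{belomestny2026}. That argument bounds the variance of the log-ratio by its mean, applies Bernstein's inequality uniformly over the class, and absorbs the resulting square roots. The posterior then needs a further step. A second route bounds a R\'enyi-type risk through a change of measure and afterwards converts it to KL \citep{zhang2006,grunwald2020}. Our proof shares the exponential-moment viewpoint of the second route. It needs no variance estimate, concentration theorem or variational formula, and its only analytic input is the sign of one second derivative.

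\medskip\noindent\textbf{Core proof ideas and their sources.}
For every $t\le1$, the function
\[
r\longmapsto r^t-t(1-t)e^{-tB}\log r
\]
is concave on $[e^{-B},\infty)$. This bounds the $t$-th moment of a likelihood ratio in terms of KL (Step~1). We use it at $t$ for a candidate and at $-t$ for the best hypothesis. The candidate's expected weight is then exponentially small in the amount by which its risk exceeds $1+\varepsilon$ times the best risk (Step~2). Jensen's and Markov's inequalities finish the proof (Step~3).

The individual devices are known. Step~1 is an instance of Dragomir's method of comparing $f$-divergences through second derivatives, developed for power divergences by \citet{taneja2004}; see \citet{sason2016} for related sharp comparisons. Small powers of likelihood ratios are central to the study of misspecified posteriors by \citet{kleijn2006}. The inequality $\min(1,x)\le x^\alpha$, and the splitting of a ratio through a third density, appear in that setting in \citet[Lemma~1 and Remark~3]{ramamoorthi2015}. Our contribution is to combine them so that one scalar inequality gives the entire oracle bound.

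\section{Lower Bounds in Joint KL}\label{sec:lower}

The last term in Theorem~\ref{thm:upper}(c) is needed however small $G$ is.

\begin{theorem}[Necessity of the term $H\log|\Pi_0|/n$]\label{thm:lower}
Let $H,n\ge1$, $N\ge2$ and $G,\eta>0$. Put $d=\lfloor\log_2N\rfloor$ and
\[
\gamma=\min\bigl\{\sqrt{d/(6n)},\ G/3,\ 1/2\bigr\}.
\]
There is a class $\Pi=\Pi_0^H$ with $|\Pi_0|=N$ such that, for every learner of the form \eqref{eq:learner}, some $\pi^\star\notin\Pi$ satisfies Assumption~\ref{ass} and
\[
\min_{\pi\in\Pi}\KL(P^{\pi^\star}\|P^\pi)\le\eta,
\qquad
\Pr\Bigl[\KL(P^{\pi^\star}\|P^{\hat\pi})\ge\frac{H\gamma^2}{16}\Bigr]\ge\frac17.
\]
The statement also holds with $\pi^\star\in\Pi$ in place of $\pi^\star\notin\Pi$.
\end{theorem}

For $n\ge2d/\min(G,1)^2$ the threshold equals $Hd/(96n)$. Since $\eta$ is arbitrary, \eqref{eq:source} with $\varepsilon=1$ and $\delta<1/7$ forces \eqref{eq:range}. For a concrete counterexample, take $N=2$, $G=1/H$, $n=2H^2$ and $\delta=1/8$. The estimation term in \eqref{eq:source} is then $8\log(16H)/n$, whereas the error is at least $H/(96n)$ with probability greater than $\delta$.

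For $G\le1$ and $n\ge d$, the theorem also gives expected error $\gtrsim HG^2\log|\Pi_0|/n$. This recovers the bound that \citet[Appendix~B]{xu2026} derive from Fano's inequality.

\section{Conclusion}

The joint-KL oracle bound rests on one property of ERM and the posterior: neither gives a hypothesis more weight than its likelihood ratio against the best one. The horizon enters only through the lower bound on likelihood ratios and the number of separately fitted components. The sharp constants, and the optimal dependence on $G$ when $G$ is large, are not addressed here.

\appendix

\section{Proof of Theorem~\ref{thm:upper} (Main Upper Bound)}

\subsection{Step 1: moments of a likelihood ratio}\label{app:one}

\begin{lemma}\label{lem:moment}
Let $B\ge0$, and let $R\ge e^{-B}$ be a random variable with $\E R\le1$. Put $K=-\E\log R\ge0$. For every real $t\le1$,
\[
\E R^t\le1-t(1-t)e^{-tB}K.
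\]
\end{lemma}

\begin{proof}
Let $a=t(1-t)e^{-tB}$ and $g(r)=r^t-a\log r$. The function $r\mapsto tr^t$ is nondecreasing for either sign of $t$, so for $r\ge e^{-B}$,
\[
r^2g''(r)=-(1-t)\,(tr^t-te^{-tB})\le0.
\]
On this interval $g$ therefore lies below its tangent at $1$, which gives $g(R)\le1+(t-a)(R-1)$. The slope $t-a$ is nonnegative, since $(1-t)e^{-tB}$ is at most $1$ for $t\ge0$ and at least $1$ for $t\le0$. Taking expectations gives $\E R^t+aK\le1$.
\end{proof}

\subsection{Step 2: the expected weight of a hypothesis}\label{app:two}

Split $[H]$ into blocks $I_1,\ldots,I_m$ of at most $k$ steps, so that $\Pi=F_1\times\cdots\times F_m$, where $F_j$ consists of at most $N$ tuples $f=(f_h)_{h\in I_j}$. Every class has this form with one block, and a decomposable class has it for every partition. For $f\in F_j$ and $S\sim P^{\pi^\star}$, put
\[
R_f(S)=\prod_{h\in I_j}\frac{f_h(u_h\mid s_h)}{\pi_h^\star(u_h\mid s_h)},
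\qquad K(f)=-\E\log R_f,
\qquad \Delta(f)=K(f)-(1+\varepsilon)K(\bar f_j),
\]
where $\bar f_j$ minimizes $K$ on $F_j$. Assumption~\ref{ass} gives $R_f\ge e^{-B}$ with $B=kG$. Also $\E R_f\le1$, because $\E R_f$ is the probability of $\{P^{\pi^\star}(S)>0\}$ under the policy that follows $f$ on $I_j$ and $\pi^\star$ elsewhere.

Choose
\[
\theta=\frac{\varepsilon}{2(1+\varepsilon)}<\frac12,\qquad
t=\frac{\theta}{1+B},\qquad
\lambda=\frac{nt(1-\theta)}2\ge\frac{nt}4=\frac{n\varepsilon}{8(1+\varepsilon)(1+B)}.
\]
Since $(1-\theta)^2\ge1-2\theta=1/(1+\varepsilon)$, we have
\begin{equation}\label{eq:coeff}
(1-t)e^{-tB}\ge(1-t)(1-tB)\ge1-\theta,
\qquad
(1+t)e^{tB}\le e^\theta\le\frac1{1-\theta}\le(1+\varepsilon)(1-\theta).
\end{equation}

Let $q_j$ be the marginal of $q$ on $F_j$, and let $L(f)=\prod_{i=1}^nR_f(S_i)$. The likelihood factorizes over blocks. So for ERM, $q_j$ is a point mass at a maximizer of $L$, and for the posterior it is proportional to $L$. In both cases,
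\begin{equation}\label{eq:weight}
q_j(f)\le\min\Bigl\{1,\frac{L(f)}{L(\bar f_j)}\Bigr\}\le\Bigl(\frac{L(f)}{L(\bar f_j)}\Bigr)^{t/2}.
\end{equation}
Take expectations, using independence of the trajectories and $\sqrt{xy}\le(x+y)/2$. Then apply Lemma~\ref{lem:moment} at $t$ and at $-t$, together with \eqref{eq:coeff}:
\begin{equation}\label{eq:key}
\E\,q_j(f)\le\Bigl(\tfrac12\E R_f^{\,t}+\tfrac12\E R_{\bar f_j}^{-t}\Bigr)^n
\le\Bigl(1-\frac{t(1-\theta)}2\Delta(f)\Bigr)^n\le e^{-\lambda\Delta(f)}.
\end{equation}

\subsection{Step 3: from weights to joint KL}\label{app:three}

Every $\pi=(f^1,\ldots,f^m)\in\Pi$ has $\KL(P^{\pi^\star}\|P^\pi)=\sum_jK(f^j)$, so the minimum over $\Pi$ is $\sum_jK(\bar f_j)$. By \eqref{eq:learner} and concavity, $\log\hat\pi_h\ge\sum_\pi q(\pi)\log\pi_h$ for each $h$. Hence
\[
D:=\KL(P^{\pi^\star}\|P^{\hat\pi})-(1+\varepsilon)\min_{\pi\in\Pi}\KL(P^{\pi^\star}\|P^\pi)
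\le\sum_{j=1}^m\sum_{f\in F_j}q_j(f)\Delta(f).
\]
The weights $q_j(f)/m$ sum to one, so Jensen's inequality and \eqref{eq:key} give
\[
\E\,e^{\lambda D/m}\le\frac1m\sum_{j=1}^m\sum_{f\in F_j}e^{\lambda\Delta(f)}\,\E\,q_j(f)\le N.
\]
By Markov's inequality, $D\le(m/\lambda)\log(N/\delta)$ with probability at least $1-\delta$. This proves \eqref{eq:main} with
\[
\Gamma=m(1+kG)\log(N/\delta).
\]

Part (a) is the case $(m,k,N)=(1,H,|\Pi|)$, and part (b) is the case $(H,1,|\Pi_0|)$. For (c), take $k=\min\{H,\lceil1/G\rceil\}$, $m=\lceil H/k\rceil\le2H/k$ and $N=|\Pi_0|^k$. Then $kG\le1+G$ and $H/k\le1+HG$, so
\[
m(1+kG)\log(N/\delta)\le2H(2+G)\log|\Pi_0|+2(1+2HG)\log(1/\delta),
\]
which is at most the value in (c).\hfill$\square$

\subsection{Extensions to other priors and infinite classes}\label{app:ext}

Suppose that \eqref{eq:weight} holds only after $L(f)/L(\bar f_j)$ is multiplied by a constant $A\ge1$. Then \eqref{eq:key} gains a factor $A^{t/2}$. Since $\lambda\ge nt/4$, the bound on $D$ grows by at most $2m(\log A)/n$. This covers any prior that is a product over blocks and gives each $\bar f_j$ mass at least $1/A$.

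It also gives the covering version of the theorem \citep[Proposition~1]{xu2026}. Let $\Pi$ be $\Pi_0^H$ or $\Pcons$ with $\Pi_0$ infinite. As in their proofs, let $\Pi_0'\subseteq\Pi_0$ be a finite set such that each $\pi_0\in\Pi_0$ has a representative $\pi_0'\in\Pi_0'$ with $|\log(\pi_0/\pi_0')|\le r$ everywhere. Replacing the conditionals of a policy by their representatives changes its joint KL by at most $Hr$. The posterior is run on the finite class, so Theorem~\ref{thm:upper} applies to it directly. For an ERM over $\Pi$, its representative satisfies the weakened \eqref{eq:weight} on the finite class with $A=e^{nkr}$. As $mk\le2H$, both learners satisfy \eqref{eq:main} with the cardinality of the cover, an infimum over $\Pi$, and an additional term $(6+\varepsilon)Hr$.

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}

We use the hypercube method of \citet{assouad1983} and Pinsker's inequality, $\KL\ge2\,\mathrm{TV}^2$.

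Let the tokens be the pairs $(j,\sigma)\in[d]\times\{\pm1\}$. For $w\in(-1,1)^d$, define the prefix-independent conditional
\[
p_w(j,\sigma)=\frac{1+\sigma w_j}{2d}.
\]
The candidates for $\pi^\star$ are $\pi^v=(p_{\gamma v_1},\ldots,p_{\gamma v_H})$ with $v\in\{\pm1\}^{H\times d}$. Let $\Pi_0$ consist of the $p_w$ with $w\in\{\pm\beta\}^d$, padded to size $N$ by conditionals $p_w$ with $\|w\|_\infty<\gamma$. Because $\gamma\le1/2$,
\[
\log\frac{1+\gamma}{1-\gamma}\le\frac{2\gamma}{1-\gamma^2}<3\gamma\le G.
\]
By continuity, for $\beta>\gamma$ close enough to $\gamma$, every $\pi^v$ satisfies Assumption~\ref{ass}, lies outside $\Pi$, and has $\min_{\pi\in\Pi}\KL(P^{\pi^v}\|P^\pi)\le\eta$. Taking $\beta=\gamma$ gives the realizable case.

A learner of the form \eqref{eq:learner} outputs $\hat\pi_h=p_{\hat w_h}$ for some $\hat w_h$. Let $M$ be the fraction of pairs $(h,j)$ with $v_{hj}\hat w_{hj}\le0$. Pinsker's inequality for the law of $\sigma$ given $j$ yields
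\begin{equation}\label{eq:hamming}
\KL(P^{\pi^v}\|P^{\hat\pi})\ge\frac1{2d}\sum_{h,j}(\gamma v_{hj}-\hat w_{hj})^2\ge\frac{H\gamma^2}2M.
\end{equation}
If $v$ and $v'$ differ only at $(h,j)$, the KL divergence between the two laws of the sample is
\[
\frac{n\gamma}d\log\frac{1+\gamma}{1-\gamma}\le\frac{3n\gamma^2}d\le\frac12.
\]
Their total variation distance is thus at most $1/2$, and
\[
\Pr\nolimits_v[v_{hj}\hat w_{hj}\le0]+\Pr\nolimits_{v'}[v'_{hj}\hat w_{hj}\le0]\ge\tfrac12.
\]
Averaging over $v$ and $(h,j)$ shows that $\E_vM\ge1/4$ for some $v$. Since $M\le1$, this forces $\Pr_v[M\ge1/8]\ge1/7$, and \eqref{eq:hamming} completes the proof.\hfill$\square$

\medskip
When $N=2$, the per-step posterior is equivariant under sign flips, so its error has the same law for every $v$. We may then take $v\equiv1$, for which the minimum over $\Pcons$ is also at most $\eta$. The correction is therefore needed for the per-step posterior even when it is compared only with the fully shared class.

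\end{document}
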